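# Minimization over Integers with Robustness in Cost: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goetzmann, Stiller and Telha reduce an integer program in which up to $\Gamma$ cost coefficients may deviate to deterministic problems with piecewise linear costs. Given integral deviations and bounds on an optimal solution, a $\rho$-approximation for the latter problems yields one for the former, with pseudopolynomially many calls. We prove this in a few lines, without linear programming, for minimization with any $\rho\ge1$ and for exact maximization. The proof applies a known threshold inequality at a threshold read off from one optimal solution.

The original statement also covers maximization with $\rho>1$. We show that this remaining case is false unless $\mathrm P=\mathrm{NP}$.

For minimization with fixed $\rho>1$, our proof further shows that logarithmically many calls suffice, with no loss in the ratio.

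## 1 Introduction

Plans are often fixed before their costs are known. In robust optimization a plan is judged by its worst scenario. A common model lets every cost coefficient vary in an interval, but allows at most $\Gamma$ of them to leave their nominal values together.

As an illustration, consider an order of several goods, at most $\Gamma$ of which will incur a surcharge. A safe way to budget is to choose an amount $\vartheta$ and set aside $\Gamma\vartheta$. On top of this, one budgets for each good the part of its possible surcharge that exceeds $\vartheta$. This covers every scenario, and it wastes nothing if $\vartheta$ is the $\Gamma$-th largest possible surcharge. Our proof needs only these two observations.

Bertsimas and Sim [3] showed that robust binary minimization reduces to $n+1$ deterministic problems. The main theorem of Goetzmann, Stiller and Telha [6, Theorem 3] treats general integer variables. It asserts that

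- a $\rho$-approximation for a modified problem with piecewise linear costs gives a $\rho$-approximation for the robust problem with $\mathcal O(U)$ calls. Here the deviations are integral, and $U$ is a computable bound on the deviation of any single cost term in an optimal solution.

**Our Contribution:** Under the hypotheses of that theorem we obtain the following.

- We give a short, self-contained proof for minimization with any $\rho\ge1$ and for maximization with $\rho=1$. The running time is that of [6], and costs and variables may have either sign.
- For minimization with $\rho>1$, we show that $\lceil\log_\rho \max\{U,1\}\rceil+2$ calls give the ratio $\rho$ itself.
- For maximization with $\rho>1$, we show that the assertion fails unless $\mathrm P=\mathrm{NP}$, even for binary variables and $U=1$.

Thus we prove every case of [6, Theorem 3] but one, and we give a counterexample for that one.

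The proof in [6] writes the choice of the worst scenario as an integer program. It relaxes this program by total unimodularity, applies strong duality, and eliminates all dual variables but one. It then studies the optimal value as a function of this last variable, to show that a minimizer is bounded and can be taken integral. We need none of these steps. Our threshold is one of the deviations in an optimal solution, so it is bounded and integral from the outset.

**Related Work:** The enumeration of thresholds is the algorithm of [6], and absorbing the term $\Gamma\vartheta$ into the ratio goes back to [3]. The proofs in [3,6] use LP duality, as do the extensions by Elbassioni [5] and by Adelhütte and Liers [1].

The two observations above are not new. Together they form the standard formula for the sum of the $\Gamma$ largest entries of a vector; see Ogryczak and Tamir [8] and, for conditional value-at-risk, Rockafellar and Uryasev [10]. The first also appears in robust scheduling [2, Lemma 8]. Puerto, Rodríguez-Chía and Tamir [9] reduce problems with such objectives to ordinary sum problems.

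Closest to our argument are the proxy costs of Chakrabarty and Swamy [4] and of the earlier work on ordered $k$-median cited there. They guess the $\ell$-th largest entry of an optimal cost vector, and we borrow this idea. We claim no new technique: the simplification lies in using this idea in place of the whole dual analysis. We know of no shorter proof of the theorem.

Geometric grids of thresholds are used in [6, Theorem 5] and [5], where the analysis pays a factor $1+\mathcal O(\varepsilon)$ for them. We are not aware of earlier statements of our lossless version or of the counterexample.

**Structure of the paper.** Section 2 proves the theorem and its logarithmic version, and Section 2.1 deals with approximate maximization. Section 3 carries the argument over to an uncertain constraint.

## 2 Uncertainty in the Objective

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $z^+=\max\{z,0\}$. The running time $\mathrm T(\mathcal A)$ of an algorithm $\mathcal A$ counts arithmetic operations at unit cost. A $\rho$-approximation returns a feasible solution whose value is at most $\rho$ times the minimum, or at least $1/\rho$ times the maximum. Throughout this section, $P=(c,X)$ with $c\in\mathbb R^n$ and $X\subseteq\mathbb Z^n$.

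**Definition 1 (Cost Robust Counterpart).** For $d\in\mathbb N^n$ and $\Gamma\in[n]$, let
$$D(x):=\max_{S\subseteq[n],\ |S|\le\Gamma}\ \sum_{j\in S}d_j|x_j| .$$
The *$(d,\Gamma)$-CRC* of $P$ is $\min_{x\in X}\{c^{\mathrm T}x+D(x)\}$ for minimization and $\max_{x\in X}\{c^{\mathrm T}x-D(x)\}$ for maximization. Its optimal value is denoted by $\mathrm{OPT}$.

**Definition 2 (Modified Problem).** For $c'\in\mathbb R^n_{\ge0}$ and $\alpha\ge0$, the *$(c',\alpha)$-MMin* and the *$(c',\alpha)$-MMax* of $P$ are
$$\min_{x\in X}\Big\{c^{\mathrm T}x+\sum_{j\in[n]}(c'_j|x_j|-\alpha)^+\Big\}
\quad\text{and}\quad
\max_{x\in X}\Big\{c^{\mathrm T}x-\sum_{j\in[n]}(c'_j|x_j|-\alpha)^+\Big\}.$$

In [6] the summand is written as $(c'_jx_j-\alpha)^++(-c'_jx_j-\alpha)^+$, which is the same because $\alpha\ge0$. For $(c',\alpha)=(d,\vartheta)$ we abbreviate the sum by
$$E_\vartheta(x):=\sum_{j\in[n]}(d_j|x_j|-\vartheta)^+ .$$

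The hypotheses of [6, Theorem 3] are the following.

- **(H1)** An algorithm $\mathcal A_1$ is a $\rho$-approximation for the $(c',\alpha)$-MMin (MMax) of $P$, for all $c'$ and $\alpha$.
- **(H2)** An algorithm $\mathcal A_2$ computes numbers $u_j$ such that an optimal solution $x^*$ of the $(d,\Gamma)$-CRC satisfies $|x_j^*|\le u_j$ for all $j$.

We set $U:=\max_j u_jd_j$.

**Theorem 3.** *Assume (H1) and (H2), either for minimization with $\rho\ge1$ or for maximization with $\rho=1$. Then the $(d,\Gamma)$-CRC of $P$ has a $\rho$-approximation algorithm with running time $\mathcal O\big(\mathrm T(\mathcal A_2)+(U+1)\,\mathrm T(\mathcal A_1)\big)$.*

We write $U+1$ rather than $U$ only to account for the single call made when $U<1$.

*Proof.* Exact maximization turns into exact minimization when $c$ is replaced by $-c$, so we minimize. Run $\mathcal A_2$. For each integer $\vartheta\in[0,U]$, let $y_\vartheta$ be the output of $\mathcal A_1$ on $(d,\vartheta)$. Return a $y_\vartheta$ with the smallest *score* $\Gamma\vartheta+c^{\mathrm T}y_\vartheta+E_\vartheta(y_\vartheta)$. Computing a score takes $\mathcal O(n)$ steps, no more than writing down $y_\vartheta$, so the running time is as claimed.

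Summing $d_j|x_j|\le\vartheta+(d_j|x_j|-\vartheta)^+$ over at most $\Gamma$ indices gives
$$D(x)\le\Gamma\vartheta+E_\vartheta(x)\qquad\text{for all }x\text{ and all }\vartheta\ge0. \tag{2.1}$$
Hence the robust cost of $y_\vartheta$ is at most its score, and it suffices to find one score that is at most $\rho\,\mathrm{OPT}$.

Let $s$ be the $\Gamma$-th largest of the $n$ numbers $d_j|x_j^*|$, counted with multiplicity. It is an integer in $[0,U]$. The $\Gamma$ largest of these numbers are at least $s$ and the others are at most $s$, so
$$D(x^*)=\Gamma s+E_s(x^*). \tag{2.2}$$
By (H1) and $\Gamma s\ge0$, the score of $y_s$ is at most
$$\Gamma s+\rho\big(c^{\mathrm T}x^*+E_s(x^*)\big)\ \le\ \rho\big(c^{\mathrm T}x^*+\Gamma s+E_s(x^*)\big)\ =\ \rho\,\mathrm{OPT}.\qquad\square$$

For $\rho>1$ the last inequality has slack $(\rho-1)\Gamma s$. This pays for overestimating $s$ by a factor of up to $\rho$.

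**Theorem 4 (Minimization Problems).** *Assume (H1) and (H2) for minimization with $\rho>1$, and let $K:=\lceil\log_\rho\max\{U,1\}\rceil$. Then the $(d,\Gamma)$-CRC of $P$ has a $\rho$-approximation algorithm that calls $\mathcal A_2$ once and $\mathcal A_1$ only $K+2$ times.*

*Proof.* Use the same algorithm with $\vartheta\in\{0,1,\rho,\dots,\rho^K\}$. Since $s=0$ or $1\le s\le\rho^K$, one of these values satisfies $s\le\vartheta\le\rho s$. Then $E_\vartheta(x^*)\le E_s(x^*)$, so the score of $y_\vartheta$ is at most
$$\Gamma\vartheta+\rho\big(c^{\mathrm T}x^*+E_\vartheta(x^*)\big)\ \le\ \rho\big(c^{\mathrm T}x^*+\Gamma s+E_s(x^*)\big)\ =\ \rho\,\mathrm{OPT}.\qquad\square$$

*Remark.* If $c\ge0$ and $X\subseteq\mathbb N^n$, a $\rho$-approximation with $\rho\ge1$ is also a $(\rho+\varepsilon)$-approximation. For $0<\varepsilon\le1$, Theorem 4 then gives the ratio $\rho+\varepsilon$ with $\mathcal O(\varepsilon^{-1}\log(U+2))$ calls, which recovers [6, Theorem 5].

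### 2.1 Approximate Maximization

In [6], maximization is reduced to minimization by negating the costs. This preserves optimal solutions, but not approximation ratios. No other argument can close the gap, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5 (Maximization Problems).** *For every fixed $\rho>1$ there is a class of binary maximization problems with the following properties. Conditions (H1) and (H2) hold with polynomial time algorithms and $U=1$. Yet, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates the CRC within any finite factor.*

*Proof.* An instance consists of a graph on $[n]$ and an integer $k$ with $\rho/(\rho-1)\le k\le n$. In particular, $k\ge2$ and $k/(k-1)\le\rho$. Let $X$ consist of the incidence vectors of all $k$-cliques and of all vertex sets of size at most $k-1$. Put $c=d=(1,\dots,1)$ and $\Gamma=k-1$. Then (H2) holds with $u_j=1$.

On binary vectors the objective of the $(c',\alpha)$-MMax is linear, with weights $w_j=1-(c'_j-\alpha)^+$. Let $\mathcal A_1$ choose the $k-1$ largest positive weights, or all positive weights if there are fewer. Their sum $W\ge0$ is optimal among sets of size at most $k-1$. Deleting a lightest vertex from a $k$-clique of weight $W'$ leaves weight at least $\frac{k-1}{k}W'$. Hence $W'\le\frac{k}{k-1}W\le\rho W$, which proves (H1).

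In the CRC, a set of size at most $k-1$ has value $0$, and a $k$-clique has value $1$. An algorithm with a finite ratio must therefore return a $k$-clique whenever one exists. Deciding whether a graph has a $k$-clique is NP-complete [7]. It remains so for $k\ge\rho/(\rho-1)$, since the finitely many smaller values of $k$ can be handled by enumeration. $\square$

*Remark.* A weaker guarantee does hold for maximization under (H1) and (H2). Among the integers $\vartheta\in[0,U]$, choose one that maximizes $c^{\mathrm T}y_\vartheta-E_\vartheta(y_\vartheta)-\Gamma\vartheta$. By (2.1), (H1) and (2.2), the robust value of this $y_\vartheta$ is at least
$$\frac{c^{\mathrm T}x^*-E_s(x^*)}{\rho}-\Gamma s\ =\ \frac{\mathrm{OPT}}{\rho}-\Big(1-\frac1\rho\Big)\Gamma s .$$
The instances above attain this bound when $\rho=k/(k-1)$ and a $k$-clique exists. In that case $\mathrm{OPT}=s=1$, and both the bound and the returned value are $0$.

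## 3 Uncertainty in Constraints

Relations (2.1) and (2.2) also yield the reductions for an uncertain constraint in [6, Corollary 16 and Theorem 17]. We keep the notation $d$, $\Gamma$, $D$ and $E_\vartheta$, with $d$ now describing deviations in the constraint.

**Definition 6 (Constraint Robust Counterpart).** For $X'\subseteq\mathbb Z^n$, $a,c\in\mathbb R^n$ and $r\in\mathbb R$, the *$(d,\Gamma)$-ConsRC* is
$$\max\{c^{\mathrm T}x:\ x\in X',\ a^{\mathrm T}x+D(x)\le r\}.$$
For $\vartheta\ge0$, let $X(\vartheta):=\{x\in X':\ a^{\mathrm T}x+\Gamma\vartheta+E_\vartheta(x)\le r\}$.

**Corollary 7.** *Suppose that, for each $\vartheta\ge0$, an algorithm $\mathcal A_1$ returns a $\rho$-approximation for $\max_{x\in X(\vartheta)}c^{\mathrm T}x$ or correctly reports that $X(\vartheta)$ is empty. Suppose also that bounds $u_j\ge|x_j^*|$ are given for an optimal solution $x^*$ of the ConsRC. Then at most $\max_j u_jd_j+1$ calls of $\mathcal A_1$ yield a $\rho$-approximation for the ConsRC. If $X'\subseteq\{0,1\}^n$, then $n+1$ calls suffice, and the constraint defining $X(\vartheta)$ is linear.*

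*Proof.* Call $\mathcal A_1$ for all integers $\vartheta\in[0,\max_j u_jd_j]$ and keep the best answer. By (2.1), every answer is feasible for the ConsRC. Let $s$ be the $\Gamma$-th largest of the numbers $d_j|x_j^*|$. Identity (2.2) did not use optimality, so it applies here and gives $x^*\in X(s)$. The answer for $\vartheta=s$ thus has value at least $c^{\mathrm T}x^*/\rho$.

In the binary case $s\in\{0,d_1,\dots,d_n\}$, so only these thresholds are needed, and $E_\vartheta(x)=\sum_j(d_j-\vartheta)^+x_j$. $\square$
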